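# Exact Efficiency of Combining Many Confidence Distributions in Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In divide-and-combine regression and in meta-analysis, each of $K$ sub-datasets reports a normal confidence distribution, that is, an estimate and an information matrix. The usual product of these distributions is efficient when $K$ is small relative to $N^{1/2}$, where $N$ is the total sample size. We determine what the same reports can deliver for larger $K$, with the number $p$ of covariates fixed. When the sub-datasets share an unknown covariate distribution, we construct a combined estimator for logistic and Poisson regression that is asymptotically equivalent to the centralized maximum likelihood estimator for $K\le N^{1-\eta}$, with any $\eta>0$. When the designs are unrelated, every combination rule loses efficiency, and we compute the loss exactly. For $N^{1/2}\ll K\ll N^{3/4}$ the minimax variance is $(p+4)/2$ times the centralized variance, for every non-Gaussian family considered, and an explicit reweighting attains it. We also find the minimax rate for all larger polynomial $K$.

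## 1. Introduction

We study inference in a generalized linear model (GLM) whose data are held in $K$ sub-datasets of size about $n$. Each sub-dataset releases only its maximum likelihood estimator (MLE) and its observed information matrix. This is the standard output of regression software, and in a meta-analysis of completed studies it is often all that can be obtained.

Multiplying the corresponding normal confidence densities gives the inverse variance weighted estimator. For fixed $K$ it is as efficient as the centralized MLE (Lin and Zeng, 2010; Liu, Liu and Xie, 2015). Tang, Zhou and Song (2020) developed this approach for distributed GLMs, with optional regularization, under the condition $K=O(N^{1/2-\xi})$. Similar conditions occur for simple averaging (Rosenblatt and Nadler, 2016; Battey et al., 2018). They arise because each local estimator has a bias of order $1/n$, which averaging does not reduce. The effect of estimated weights is studied by Lin (2018) and Guerre and Wang (2026).

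Existing remedies ask more of the sub-datasets. Zhang, Duchi and Wainwright (2013) use additional fits on subsamples. Gu and Chen (2022) reach $K=o(N^{2/3})$ by local bias correction and sample splitting. Montagnani, Coolen and Jonker (2026) transmit third derivatives. Jordan, Lee and Yang (2019) and Fan, Guo and Wang (2019) use further rounds of communication.

These results leave open whether the square-root restriction comes from the combination rule or from the reports. The closest lower bound for arbitrary rules is that of Liu and Ihler (2014). It concerns a fully specified parametric model with $K$ fixed, where the loss is of second order. Szabó et al. (2023) give lower bounds for combining real-valued test statistics in a Gaussian model.

Our contribution has two parts. First, for logistic and Poisson data that are split at random, the reports retain the Fisher efficiency for every polynomial $K$. The reason is that the local bias is, to all orders, a known function of cumulants that can be estimated from the reports at negligible cost. Second, for unrelated designs, we obtain the exact minimax risk over all measurable rules. The table gives the risk relative to the centralized variance.

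| Designs | Range of $K$ | Relative risk |
|---|---|---|
| Common covariate distribution | $K\le N^{1-\eta}$ | $1$ |
| Unrelated | $K\ll N^{1/2}$ | $1$ |
| Unrelated | $N^{1/2}\ll K\ll N^{3/4}$ | $(p+4)/2$ |
| Unrelated, $p=1$ | $N^{3/4}\ll K\ll N^{5/6}$ | $36551/6720\approx5.44$ |
| Unrelated | beyond these ranges | $\infty$ |

Section 2 describes a single report and its distribution. Section 3 gives the combined estimators and the lower bounds. Section 4 discusses limitations. All proofs are in the Appendix.

## 2. Confidence Distributions for Sub-datasets

### 2.1. Reports in generalized linear models

Given $x\in\mathbb R^p$, the response $Y$ has density $\exp\{Yx^T\beta-b(x^T\beta)\}$ with respect to a fixed measure. Responses are independent given the covariates. Write $w=b''$. Sub-dataset $k$ has size $n_k$, and $N=\sum_kn_k$. Its score and information are
$$S_k(t)=\sum_i x_{ki}\{Y_{ki}-b'(x_{ki}^Tt)\},\qquad H_k(t)=\sum_i w(x_{ki}^Tt)\,x_{ki}x_{ki}^T .$$

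Its *report* consists of the MLE $\hat\beta_k$ and $\hat H_k=H_k(\hat\beta_k)$, or a failure symbol if the MLE does not exist. Equivalently, it reports the confidence distribution $N(\hat\beta_k,\hat H_k^{-1})$. This is the case $\lambda_k=0$ of Tang, Zhou and Song (2020). A *rule* is any measurable function of the reports and the sample sizes.

### 2.2. Examples

**Example 1.** In the Gaussian linear model $w$ is constant. Inverse variance weighting reproduces the centralized MLE for every $K$.

**Example 2.** In the logistic model $b(\eta)=\log(1+e^\eta)$, and in the Poisson model $b(\eta)=e^\eta$. Both have quadratic variance functions (Morris, 1982), which gives
$$(w')^2=w^2(1-c_0w),\tag{1}$$
with $c_0=4$ and $c_0=0$, respectively.

### 2.3. Large sample property

We use the following conditions, with either (C3) or (C4).

**(C1)** The function $b$ is finite on $\mathbb R$ and $w>0$. The dimension $p$ is fixed, and $\beta$ lies in a closed ball $\mathcal B$ of positive radius.

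**(C2)** We have $n\to\infty$ and $K\le n^A$ for some fixed $A$.

**(C3)** *Common covariate distribution.* All $n_k=n$. The covariates are i.i.d. from an unknown distribution with $|x|\le L$ and $Exx^T\succeq L^{-1}I$.

**(C4)** *Unrelated designs.* The designs are fixed and unknown, with $n\le n_k\le Ln$, $|x_{ki}|\le L$ and $n^{-1}\sum_ix_{ki}x_{ki}^T\succeq L^{-1}I$.

Both (C3) and (C4) allow an intercept and discrete covariates.

Consider one sub-dataset under (C4) and drop $k$. Put
$$\varepsilon=n^{-1/2},\quad d=\sqrt n(\hat\beta-\beta),\quad V=\hat H/n,\quad v=H(\beta)/n,\quad Z=\varepsilon S(\beta).$$
The cumulant generating function of $Z$ has the expansion
$$\psi(\theta)=\tfrac12\theta^Tv\theta+\sum_{j\ge3}\varepsilon^{j-2}g_j(\theta),\qquad g_j(\theta)=\frac1{n\,j!}\sum_ib^{(j)}(x_i^T\beta)(x_i^T\theta)^j .$$
Give each coefficient of the form $g_j$ the *weight* $j-2$. We write $g^\alpha$ for a monomial in these coefficients and $|\alpha|$ for its total weight.

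Let $\phi_V$ be the density of $N(0,V^{-1})$, and write $(f\phi)(d,V)=f(d,V)\phi_V(d)$. Define operators $\mathcal C_\alpha$ by the following identity of formal power series in $\varepsilon$:
$$\sum_\alpha\varepsilon^{|\alpha|}g^\alpha\,\mathcal C_\alpha f(v)=\int(f\phi)\big(d,\nabla^2\psi(d)\big)\exp\Big\{\sum_{j\ge3}\tbinom{j-1}2\varepsilon^{j-2}g_j(d)\Big\}\Upsilon(d)\,\mathrm dd .\tag{2}$$
Here
$$\Upsilon(d)=E\exp\Big\{\sum_{j\ge3}\nabla^j\psi(d)[(i\zeta)^{\otimes j}]/j!\Big\},\qquad\zeta\sim N\big(0,\nabla^2\psi(d)^{-1}\big).$$

**Proposition 1.** *Assume (C1) and (C4), and let $\mathcal E=\{|Z|\le\log n\}$. For every polynomial $f$ and every $R$, uniformly in $\beta$ and the design,*
$$E\{f(d,V)\mid\mathcal E\}=\sum_{|\alpha|\le R}\varepsilon^{|\alpha|}g^\alpha\,\mathcal C_\alpha f(v)+O(\varepsilon^{R+1}).$$

This is an integrated form of the formula of Barndorff-Nielsen (1983). We prove it because we need it for discrete responses with arbitrary designs.

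## 3. Combined Estimation and Inference

### 3.1. A common covariate distribution

The simple average $\bar\beta=K^{-1}\sum_k\hat\beta_k$ and the inverse variance weighted average have opposite leading biases under (C3). Indeed, $Z=vd+\varepsilon\nabla g_3(d)+\cdots$, while $Vd=vd+2\varepsilon\nabla g_3(d)+\cdots$. So the covariance between estimates and information matrices reveals the leading bias. Identity (1) allows this to be continued to every order.

Let $V_k=\hat H_k/n$ and $\bar V=K^{-1}\sum_kV_k$. For $y\in\mathbb R^p$, consider the empirical distribution of the $K$ pairs
$$\big(y^TV_ky,\ \sqrt n\,y^T\bar V\hat\beta_k\big).$$
Let $\hat\kappa_{m,j}(y)$ be its joint cumulant of order $(m,j)$, a form of degree $2m+j$ in $y$. Let $\hat\kappa$ collect the coefficients of these forms for $m\ge1$ and $3\le2m+j\le R$.

**Theorem 1.** *Consider logistic or Poisson regression under (C1) and (C3), and fix $R\ge3$. There is a vector-valued polynomial $F_R$ in $(\hat\kappa,\varepsilon)$, with coefficients rational in $\bar V$ and determined by $p$, $R$ and the family, such that*
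$$\tilde\beta=\bar\beta-n^{-1/2}F_R(\bar V,\hat\kappa,\varepsilon)$$
*satisfies*
$$N^{1/2}(\tilde\beta-\hat\beta_{mle})=O_p(n^{-1/2})\qquad\text{whenever }K\le n^{R-2}.$$
*Here $\hat\beta_{mle}$ is the centralized MLE. The bound is uniform in $\beta$ and in the covariate distribution.*

Hence $N\{\tilde\beta,(\sum_k\hat H_k)^{-1}\}$ gives asymptotically the same simultaneous confidence regions as the centralized analysis. Taking $R\ge1+1/\eta$ covers $K\le N^{1-\eta}$. The proof constructs $F_R$ by reversion of a triangular power series.

### 3.2. Unrelated designs

Under (C4) the designs are incidental parameters in the sense of Neyman and Scott (1948). The matrices $V_k$ now vary by order one, so estimating the bias is no longer free.

Let $Q_k(t)=(\hat\beta_k-t)^T\hat H_k(\hat\beta_k-t)$. Start from the inverse variance weighted average and iterate
$$t\ \longmapsto\ t+\Big(\sum_k\hat H_k\Big)^{-1}\sum_k\rho_r\{Q_k(t)\}\,\hat H_k(\hat\beta_k-t).\tag{3}$$
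Let $\tilde\beta_r$ be the result after $r-1$ steps. Set it to zero if a local MLE does not exist or if its norm exceeds $n$. We use
$$\rho_1=1,\qquad\rho_3(Q)=\frac{p+4-Q}2 .$$
For $p=1$ we also use $\rho_5$, defined through the probabilists' Hermite polynomials by
$$z\rho_5(z^2)=He_1(z)-\tfrac12He_3(z)+\tfrac5{48}He_5(z)-\tfrac{47}{3360}He_7(z)+\tfrac3{2240}He_9(z).$$
Put $I_N=\sum_kH_k(\beta)$ and
$$\nu_1=1,\qquad\nu_3=\frac{p+4}2,\qquad\nu_5=\frac{36551}{6720}.$$

**Theorem 2.** *Assume (C1), (C2), (C4) and $K\to\infty$. Let $r\in\{1,3\}$, or let $r=5$ and $p=1$. Then $E|\tilde\beta_r-\beta|^2=O(N^{-1}+n^{-r-1})$. If $K=o(n^r)$, then*
$$I_N^{1/2}(\tilde\beta_r-\beta)\overset d\to N(0,\nu_rI),$$
*with convergence of second moments. These statements are uniform in $\beta$ and the designs. In the limit law, $I_N$ may be replaced by $\sum_k\hat H_k$.*

The constants $\nu_r$ cannot be improved. Fix $a\ne0$ and define
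$$\mathcal R_n(L)=\inf_{\text{rules }\hat T}\ \sup_{\beta\in\mathcal B}\ \sup_{\text{designs in (C4)}}\frac{E(\hat T-a^T\beta)^2}{a^TI_N^{-1}a}.$$

**Theorem 3.** *Assume (C1), (C2) and $K\to\infty$, and let the family be non-Gaussian.*

1. *For all large $L$, we have $\mathcal R_n(L)\to1$ if $K=o(n)$, and $\liminf_n\mathcal R_n(L)>1$ if $\liminf K/n>0$.*
2. *If $n\ll K\ll n^3$, then*
$$\lim_{L\to\infty}\liminf_n\mathcal R_n(L)=\lim_{L\to\infty}\limsup_n\mathcal R_n(L)=\frac{p+4}2 .$$
3. *If $p=1$ and $n^3\ll K\ll n^5$, both limits equal $36551/6720$.*

The last theorem covers larger $K$. It also covers *marginal reports* $(\Lambda\hat\beta_k,\Lambda\hat H_k^{-1}\Lambda^T)$, where $\Lambda$ is fixed, has rank less than $p$, and has $a$ in its row space. A single coefficient with its standard error is an example when $p\ge2$.

**Theorem 4.** *Assume the conditions of Theorem 3. Let $r_0=3$ for full reports with $p\ge2$, let $r_0=5$ for $p=1$, and let $r_0=1$ for marginal reports. For every $\eta>0$ and all large $L$, there are $c,C>0$ such that*
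$$c\,(K/n^{r_0})^{1-\eta}\le\mathcal R_n(L)\le C\,K/n^{r_0}$$
*for $K\ge n^{r_0}$ and all large $n$.*

**Remark 1.** Up to a factor $n^{o(1)}$, the minimax error stops decreasing at $n^{-1}$ for marginal reports, at $n^{-2}$ for full reports with $p\ge2$, and at $n^{-3}$ for $p=1$. So the joint confidence distribution is worth reporting even when only one coefficient is of interest.

**Remark 2.** For logistic regression with $p\ge2$, Theorems 3 and 4 also hold when every design must contain an intercept. The proofs include this case.

**Remark 3.** The constants in Theorem 3 are approached by strongly heterogeneous designs. In contrast, the loss in Theorem 3(1) and the lower bound in Theorem 4 need only slight heterogeneity. Their proofs can use covariate densities arbitrarily close to one fixed smooth density.

## 4. Discussion

For randomly split logistic and Poisson data, the square-root restriction comes entirely from the combination rule. For unrelated designs it comes from the reports, which keep only the fraction $2/(p+4)$ of the information in the worst case when $n\ll K\ll n^3$. The optimal weights in that range are negative for sub-datasets with $Q_k>p+4$.

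Our results assume fixed $p$, a canonical link, known dispersion and unpenalized local fits. They do not cover the growing dimension and lasso regularization considered by Tang, Zhou and Song (2020). They are also asymptotic. We have not studied finite-sample behavior, and high-order corrections may need large $n$. It remains open whether Theorem 1 holds without a quadratic variance function.

## Appendix: Proofs

We write $O(n^{-\infty})$ for a quantity smaller than every power of $n$. We write $O_L(s)$ for a random variable whose $L^q$ norm is $O(s)$ for every $q$.

Under (C4), $cI\preceq\nabla^2\psi(\theta)\preceq CI$ for $|\theta|\le\sqrt n$. Hence $Z=O_L(1)$ and $P(|Z|>c'\log n)=O(n^{-\infty})$ for every $c'>0$. On $\mathcal E$, and for large $n$, the MLE exists and
$$\nabla\psi(d)=Z,\qquad V=\nabla^2\psi(d),\qquad|d|\le C|Z|.\tag{4}$$
Successive substitution in (4) expresses any polynomial $f(d,V)$ as a polynomial in $Z$ and the $\varepsilon^{j-2}g_j$, with coefficients rational in $v$. The remainder is $O_L(\varepsilon^R)$ for any prescribed $R$. This is the usual stochastic expansion, as in Bhattacharya and Ghosh (1978). By (C2) we may condition on $\mathcal E$ in every sub-dataset, which preserves independence.

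### A.1. Proof of Theorem 1

**Step 1: products of derivatives.** Say that $b^{(j_1)}\cdots b^{(j_k)}$, with all $j_i\ge2$, has *grade* $l=\sum_ij_i$. We claim that it is a linear combination of
$$(w^m)^{(l-2m)},\qquad k\le m\le l/2.\tag{5}$$

By (1),
$$(w^m)''=m^2w^m-c_0m(m+\tfrac12)w^{m+1}.$$
For even $l$, this formula and (1) place the product in the span of $w^k,\dots,w^{l/2}$. For odd $l$, they place it in the span of the first derivatives of $w^k,\dots,w^{(l-1)/2}$. The same formula shows that the functions (5) are triangular in these bases, with nonzero diagonal. This proves the claim. It also shows that the functions (5) with $k=1$ are linearly independent, so the representation is unique.

**Step 2: the parameters of the expansion.** In this proof write $\hat v=H(\beta)/n$ and $v=E\hat v$, and add the condition $|\hat v-v|\le\varepsilon\log n$ to $\mathcal E$. Let $E^*$ be expectation given $\mathcal E$. For $m\ge1$ define the forms
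$$\vartheta_{m,j}(y)=\varepsilon^{2m+j-2}E\{(y^Tx)^{2m+j}(w^m)^{(j)}(x^T\beta)\}.$$
Then $\vartheta_{1,0}(y)=y^Tvy$. Let $\vartheta=O(\varepsilon)$ collect the coefficients of the forms with $3\le2m+j\le R$.

Expand a polynomial $f(d,V)$ to degree $R$ in $\hat v-v,\varepsilon g_3,\dots,\varepsilon^{R-2}g_R$. The coefficients are polynomial in $Z$, and the remainder is $O_L(\varepsilon^{R-1})$.

The variables $Z$, $\hat v$ and $\varepsilon^{j-2}g_j$ are sums of $n$ i.i.d. terms, which carry the factors $\varepsilon$, $\varepsilon^2$ and $\varepsilon^j$. Give these variables the grades $1$, $2$ and $j$. A joint cumulant of total grade $l$ equals $\varepsilon^{l-2}$ times a cumulant of one observation. The latter is a raw moment plus products of two or more raw moments.

Conditional central moments of $Y$ are sums of products of derivatives of $b$ with the matching grade. By Step 1, the raw moment therefore contributes a linear function of the $\vartheta_{m,j}$ with $2m+j=l$. A product of $s$ raw moments contributes $\varepsilon^{2s-2}$ times a product of $s$ such linear functions. Terms of grade above $R$ are $O(\varepsilon^{R-1})$. Consequently
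$$E^*f(d,V)=\Pi_f(v,\vartheta,\varepsilon)+O(\varepsilon^{R-1}),\tag{6}$$
where $\Pi_f$ is a known polynomial in $(\vartheta,\varepsilon)$ with coefficients rational in $v$.

Let $\kappa_{m,j}(y)$ be the joint cumulant of order $(m,j)$ of $(y^TVy,\ y^T(E^*V)d)$. By (6),
$$(E^*V,\kappa)=\Psi(v,\vartheta,\varepsilon)+O(\varepsilon^{R-1}),\qquad E^*d=\Psi_0(v,\vartheta,\varepsilon)+O(\varepsilon^{R-1}),$$
for known maps $\Psi$ and $\Psi_0$ of the same kind. From now on we treat $v$, $\vartheta$ and $\varepsilon$ as independent variables in these maps.

**Step 3: $\Psi$ is locally invertible.** At $\vartheta=0$ and $\varepsilon=0$, the only nonzero cumulants are $\operatorname{var}Z=v$ and $E\hat v=v$. Thus $\Psi(v,0,0)=(v,0)$.

At $\varepsilon=0$, the part of $\Pi_f$ linear in $\vartheta$ comes from the terms of the moment–cumulant formula that have exactly one block of grade at least three. That block is a raw moment of one observation. So the linear part can be computed by adding one observation $(x,Y)$ to the Gaussian model. Precisely, take $Z_0\sim N(0,v)$, put $\eta=x^T\beta$, and define $(d,V)$ by
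$$vd+x\{b'(\eta+x^Td)-b'(\eta)\}=Z_0+x\{Y-b'(\eta)\},\qquad V=v+xx^Tw(\eta+x^Td).$$
Expand $f(d,V)$ in powers of $x$ with $\eta$ held fixed, and average over $Z_0$ and $Y$. Keep the degrees $3,\dots,R$, and convert them to $\vartheta$ by Step 1.

Since $V=v$ at the base point, the linear part of $\sum_j\kappa_{m,j}(y)s^j/j!$, for $m\ge1$, is obtained in this way from
$$(y^Tx)^{2m}\,e^{-s^2y^Tvy/2}\,E\{e^{sy^Tvd}\,w^m(\eta+x^Td)\}.$$
Every term of $d-v^{-1}Z_0$ contains a factor $Y-b'(\eta)$ or a factor $b^{(j)}(\eta)$ with $j\ge2$. Replacing $d$ by $v^{-1}Z_0$ therefore changes only terms with more than $m$ factors $b^{(j)}$. By (5), these involve only $\vartheta_{m',j'}$ with $m'>m$.

After the replacement, exponential tilting turns the expression into
$$(y^Tx)^{2m}\,E\,w^m(\eta+sy^Tx+x^Tv^{-1}Z_0).$$
Its coefficient of $s^j/j!$ gives $\vartheta_{m,j}(y)$ plus linear terms in the $\vartheta_{m,j'}$ with $j'>j$. Hence the Jacobian of $\Psi$ in $(v,\vartheta)$ at $(v,0,0)$ is block triangular in the lexicographic order of $(m,j)$, with identity blocks on the diagonal.

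**Step 4: the estimator.** By the inverse function theorem, $\Psi(\cdot,\cdot,\varepsilon)$ has a smooth local inverse, uniformly for $v$ in compact sets and small $\varepsilon$. Compose $\Psi_0$ with this inverse. Let $F_R$ be the Taylor polynomial of degree $R$ of the composition in $(\kappa,\varepsilon)$ at zero. Since $\kappa=O(\varepsilon)$,
$$E^*d=F_R(E^*V,\kappa,\varepsilon)+O(\varepsilon^{R-1}).$$

Cumulants of order at least two are invariant under shifts. So $\hat\kappa$ can be computed from $d_k=O_L(1)$ and $V_k-v=O_L(\varepsilon)$. Each of its entries contains at least one factor $V_k-v$, because $m\ge1$. It follows that
$$(\bar V,\hat\kappa)-(E^*V,\kappa)=O_p(\varepsilon K^{-1/2}).$$
Therefore
$$N^{1/2}(\tilde\beta-\beta)=K^{-1/2}\sum_k(d_k-E^*d)+O_p(\varepsilon+K^{1/2}\varepsilon^{R-1}).$$

The variables $d_k-v^{-1}Z_k$ are independent and $O_L(\varepsilon)$, and $E^*Z=O(n^{-\infty})$. For $K\le n^{R-2}$ the right side is thus $v^{-1}K^{-1/2}\sum_kZ_k+O_p(\varepsilon)$. Applying (4) to the pooled data gives the same leading term for $N^{1/2}(\hat\beta_{mle}-\beta)$, with error $O_p(N^{-1/2})$. ∎

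### A.2. Random designs and proof of Proposition 1

For the lower bounds we take $n_k=n$ and randomize the designs. Let the family be non-Gaussian. Let $\mathcal D=\mathbb R^p$, or $\mathcal D=\{1\}\times\mathbb R^{p-1}$ for logistic regression with an intercept. Fix $\beta_0$ in the interior of $\mathcal B$ with $x^T\beta_0$ nonconstant on $\mathcal D$.

Here and in Sections A.5 and A.6, the quantities $d,v,g_j,\psi$ are defined at $\beta_0$. The true parameter is $\beta_0+\varepsilon\delta$ with $|\delta|\le1$.

For a given $J$, the vector $\hat\xi=(v,g_3,\dots,g_J)$ of a design is the sample mean of a function $\gamma(x)$. Let $\mathcal K$ be the set of values $\int\gamma q$, where $q$ is a smooth compactly supported density on $\mathcal D$. Write its points as $\xi=(v,g)$, and let $\mathcal V$ be its projection on $v$.

**Lemma 1.** *(a) Let $t$ be near $\beta_0$, and let $P_j$ be forms of degree $j$. If $\sum_{j=1}^JP_j(x)b^{(j)}(x^Tt)$ is affine on an open subset of $\mathcal D$, then all $P_j=0$.*

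*(b) The set $\mathcal K$ is open and convex, and there is a smooth family of densities $q_\xi$ with $\int\gamma q_\xi=\xi$. Every compact set of positive definite matrices has a positive multiple contained in $\mathcal V$.*

*Proof.* (a) By analyticity the relation holds on all of $\mathcal D$. Suppose $\mathcal D=\mathbb R^p$, and restrict to $x=sx_0$ with $x_0^Tt=1$. The coefficient of $s^m$, $m\ge2$, gives
$$b^{(m)}(0)\sum_jP_j(x_0)\,m(m-1)\cdots(m-j+1)=0.$$
A polynomial cumulant generating function has degree at most two (Marcinkiewicz, 1939). So $b^{(m)}(0)\ne0$ for infinitely many $m$, and all $P_j(x_0)=0$.

In the intercept case, restrict to a line on which $x^Tt$ varies. The function $b^{(j)}$ has poles of order $j$ at all odd multiples of $i\pi$. Hence $P_J$ vanishes on the line, and then so do $P_{J-1},\dots,P_1$.

(b) Convexity is clear. Given $q$, part (a) provides smooth functions $\chi_l$, supported in a ball where $q>0$, such that $\int\chi_l=0$ and the $\int\gamma\chi_l$ are the coordinate vectors. Adding small multiples of them to $q$ proves openness and defines $q_\xi$ locally. A partition of unity joins these local families.

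The closure of $\mathcal V$ contains $0$ and all matrices $xx^Tw(x^T\beta_0)$ with $x\in\mathcal D$. So the open convex sets $s\mathcal V$ increase to the positive definite cone as $s\to\infty$. Compactness gives the last claim. ∎

For $u\in C_c^\infty(\mathcal K)$, draw $\xi$ from $u$, and draw the covariates i.i.d. from $q_\xi$. Let $P_\delta[u]$ be the law of $(d,V)$, extended linearly to signed $u$. Put $u_\alpha(v)=\int g^\alpha u(v,g)\,\mathrm dg$.

Except with probability $O(n^{-\infty})$, the design satisfies (C4) for a large $L$, $|d|\le\log n$, and $V$ is within $o(1)$ of the component $v$ of $\xi$.

Define the adjoint $\mathcal C_\alpha^*$ by $\iint f\,\mathcal C_\alpha^*\omega=\int\omega\,\mathcal C_\alpha f$ for $\omega\in C_c^\infty(\mathcal V)$.

**Lemma 2.** *Given $R$, let $J$ be large enough. There are differential operators $\mathcal L_0=1,\mathcal L_1,\dots$ on $\mathcal K$, with $\int\mathcal L_ju=0$ for $j\ge1$, such that $P_\delta[u]$ has density*
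$$\sum_{|\alpha|+2j\le R}\varepsilon^{|\alpha|+2j}\,\mathcal P_{\alpha,\delta}(\mathcal L_ju)_\alpha+O(\varepsilon^{R+1}),\tag{7}$$
*uniformly for $|\delta|\le1$, $|d|\le\log n$ and bounded $V$.*

*Here $\mathcal P_{\alpha,\delta}\omega$ is linear in $\omega$. It equals $\phi_V(d-\delta)$ times a polynomial in $(d,\delta)$ of degree at most $3|\alpha|$, with smooth coefficients supported in $\operatorname{supp}\omega$. Moreover, $\mathcal P_{0,\delta}\omega=\omega(V)\phi_V(d-\delta)$ and $\mathcal P_{\alpha,0}=\mathcal C_\alpha^*$.*

*Proof.* **Step 1: characteristic functions.** We use the following estimate (Stein, 1993, Chapter VIII, Proposition 5). Suppose a derivative of order $k\ge1$ of a real phase $\varphi$ is bounded away from zero on the support of a smooth amplitude $h$ in a fixed ball. Then
$$\Big|\int e^{i\lambda\varphi}h\Big|\le C\lambda^{-1/k}\|h\|_{C^1},$$
uniformly for $\varphi$ bounded in $C^{k+1}$.

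Apply it, for each value of $Y$, to the phase
$$\tau^Tx\{Y-b'(x^Tt)\}+x^T\Xi x\,w(x^Tt),$$
where $\Xi$ is symmetric. This phase lies in a finite-dimensional space of analytic functions. By Lemma 1(a), its norm modulo constants is at least $c|(\tau,\Xi)|$. The amplitude is $q_\xi(x)\exp\{Yx^T\beta-b(x^T\beta)\}$, whose $C^1$ norm is integrable in $Y$.

Compactness and a partition of unity now give polynomial decay of the characteristic function of one observation, uniformly in $\xi\in\operatorname{supp}u$ and in $t,\beta$ near $\beta_0$. Decay implies modulus less than one away from the origin, and a nonsingular covariance matrix. So, with $t=\beta_0+\varepsilon d$, the characteristic function $\mathcal F$ of $(\varepsilon S(t),H(t)/n)$ satisfies
$$|\mathcal F(\tau,\Xi)|\le C(1+|\tau|^2/n+|\Xi|^2/n^2)^{-cn}.\tag{8}$$
For large $n$ this pair has a bounded density $h_d(s,V)$, continuous in all its arguments.

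**Step 2: the density of the report.** Almost surely, $d\mapsto\varepsilon S(t)$ is injective with derivative $-H(t)/n$. For $f\in C_c$, integrate $f(d,H(t)/n)\det\{H(t)/n\}$ over $d$ against an approximate identity evaluated at $\varepsilon S(t)$. Changing variables and taking expectations shows that $(d,V)$ has density
$$\det V\cdot h_d(0,V).$$
This is the formula of Skovgaard (1990). We compute $h_d(0,V)$ by Fourier inversion.

**Step 3: truncation.** By (8), restricting to $|\tau|\le\log n$ and $|\Xi|\le\sqrt n\log n$ costs $O(n^{-\infty})$. On this region, conditioning on the covariates gives
$$\mathcal F=E\exp\{\psi(\delta+i\tau)-\psi(\delta)-i\tau^T\nabla\psi(d)+i\operatorname{tr}\Xi\nabla^2\psi(d)\}.$$
The exponential has modulus at most one. Truncating $\psi$ at degree $J$ changes its exponent by $O(\varepsilon^{J-3})$. The region has polynomial volume, so this is negligible for large $J$.

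The truncated exponent is a linear function $\langle\lambda,\hat\xi\rangle$ of $\hat\xi$. Apart from the term $i\operatorname{tr}\Xi v$, its coefficients are $O(\log^2n)$. Let $\Gamma_\xi$ be the cumulant generating function of $\gamma(x)-\xi$ under $q_\xi$. Then $\mathcal F$ is replaced by
$$\int u(\xi)\exp\{\langle\lambda,\xi\rangle+n\Gamma_\xi(\lambda/n)\}\,\mathrm d\xi .$$
After the factor $e^{i\operatorname{tr}\Xi v}$ is removed, the integrand is bounded, and its derivatives of order $k$ in $v$ are $O(\log^{2k}n)$. Repeated integration by parts in $v$ shows that $|\Xi|>n^{1/4}$ contributes $O(n^{-\infty})$.

**Step 4: expansion.** On the remaining region the exponent equals
$$-\tfrac12\tau^Tv\tau-i\tau^Tv(d-\delta)+i\operatorname{tr}\Xi v+O(n^{-1/5}).$$
Expand the exponential of the remainder in powers of $\varepsilon$, far enough that the integrated error is $O(\varepsilon^{R+1})$. After integration over $\xi$, each term has Gaussian decay in $\tau$ and rapid decay in $\Xi$. So the integrals may be extended to the whole space.

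The coefficient of $\varepsilon^{2j}$ in $\exp\{n\Gamma_\xi(\lambda/n)\}$ is a polynomial in $\lambda$, and it vanishes at zero when $j\ge1$. Integration by parts in $\xi$ turns it into an operator $\mathcal L_j$ acting on $u$, with $\int\mathcal L_ju=0$.

Fourier inversion turns $\Xi$ into differentiation in $v$, and the integral over $\tau$ is Gaussian. This gives (7). Count $d,\delta,\tau$ with degree one and $\Xi$ with degree two. The terms of the exponent containing $g_j$ then have degree $j\le3(j-2)$, which proves the degree bound.

Finally let $\delta=0$ and integrate against $f$. The series defining the $\mathcal P_{\alpha,0}$ becomes
$$\int f\big(d,\nabla^2\psi(d)\big)\det\nabla^2\psi(d)\,(2\pi)^{-p}\int e^{\psi(i\tau)-i\tau^T\nabla\psi(d)}\,\mathrm d\tau\,\mathrm dd .$$
In each coefficient of the series, shift $i\tau$ to $d+i\tau$. This gives (2), because
$$\psi(d)-d^T\nabla\psi(d)+\tfrac12d^T\nabla^2\psi(d)d=\sum_{j\ge3}\tbinom{j-1}2\varepsilon^{j-2}g_j(d).\qquad∎$$

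*Proof of Proposition 1.* The expansion following (4), together with the cumulants of $Z$, gives
$$E\{f\mid\mathcal E\}=\sum_{r\le R}\varepsilon^re_r(v,g)+O(\varepsilon^{R+1}).$$
The $e_r$ are polynomial in $g$, rational in $v$, and independent of the family. To identify them, average over the random Poisson designs above. Taylor expansion of the sample mean $\hat\xi$ about $\xi$ gives $Ee_r(\hat\xi)\sim\sum_j\varepsilon^{2j}\int e_r\mathcal L_ju$, with the same operators $\mathcal L_j$.

Comparing with (7) for all $u$, induction on $r$ gives $e_r=\sum_{|\alpha|=r}g^\alpha\mathcal C_\alpha f$ on the open set $\mathcal K$. By analyticity this holds everywhere. ∎

**Perturbing the designs.** Let $\mathcal N_r$ be the set of functions $G=\sum_{|\alpha|\le r}\mathcal C_\alpha^*\omega_\alpha$ with $\omega_\alpha\in C_c^\infty(\mathcal V)$. We show that a bounded change of $u$ can change the law of the report by $\varepsilon^rG$. This is a use of moment-matching priors, as in Lepski, Nemirovski and Spokoiny (1999).

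Fix a compact subset of $\mathcal V$. Choose a smooth $g^0(v)$ with $(v,g^0(v))\in\mathcal K$, and a smooth density $\chi_0$ with sufficiently small support. For a smooth density $\pi$ on the compact set, put
$$u_\pi(v,g)=\pi(v)\chi_0\{g-g^0(v)\}.$$

Take a bump function supported inside $\{\chi_0>0\}$. By inverting the Gram matrix of the monomials $g^\alpha$ against its translate by $g^0(v)$, we find $u''$ with
$$u''_\alpha=\varepsilon^{r-|\alpha|}\omega_\alpha\quad(|\alpha|\le r),\qquad u''_\alpha=0\quad(r<|\alpha|\le R).$$
Apply the formal inverse of $\sum_j\varepsilon^{2j}\mathcal L_j$ to $u''$, truncate at order $R$, and call the result $u^G$. It is bounded uniformly in $n$, its support is no larger than that of $u''$, and $\int u^G=\varepsilon^r\int\omega_0$. By (7), $P_\delta[u^G]$ has density
$$\varepsilon^rG_\delta+O(\varepsilon^{R+1}),\qquad G_\delta=\sum_\alpha\mathcal P_{\alpha,\delta}\omega_\alpha,\qquad G_0=G.\tag{9}$$

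### A.3. Identities among the operators

For a polynomial $P$, put
$$M[P](v)=\int P(d)f(d,v)\phi_v(d)\,\mathrm dd .$$
By (2), $\mathcal C_\alpha f$ is a combination, with smooth coefficients, of $v$-derivatives of such moments. Only homogeneous $P$ with the parity of $|\alpha|$ occur.

Write $X\equiv_r0$ if $X$ is a sum of differential operators with smooth coefficients applied to the $\mathcal C_\alpha f$ with $|\alpha|\le r$. In that case, integration by parts shows that $\int\omega X=\iint fG$ for some $G\in\mathcal N_r$ whose $\omega_\alpha$ are supported in $\operatorname{supp}\omega$. Note that $M[1]=\mathcal C_0f\equiv_00$.

Fix $y\in\mathbb R^p$. Let $\sigma=y^Tv^{-1}y$ and $M_j=M[(y^Td)^j]$. Let $D$ be differentiation in the direction $yy^T$, so that $D\sigma=-\sigma^2$. Take each $g_j$ proportional to $(y^T\theta)^j$. If $\lambda_j$ is the standardized $j$th derivative of $\psi$ at $d$, then
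$$\Upsilon=1+\tfrac18\lambda_4-\tfrac5{24}\lambda_3^2-\tfrac1{48}\lambda_6+\tfrac7{48}\lambda_3\lambda_5+\cdots .$$
The omitted terms do not affect the following coefficients of (2). They are listed up to nonzero constants and up to multiples of $M_0$ and of the first row.

| Monomial | Weight | Coefficient |
|---|---|---|
| $g_3$ | 1 | $M_3+6DM_1$ |
| $g_4$ | 2 | $M_4+4DM_2$ |
| $g_3^2$ | 2 | $M_6+12DM_4+36D^2M_2$ |
| $g_5$ | 3 | $6M_5+20DM_3+15\sigma^2M_1$ |
| $g_3g_4$ | 3 | $M_7+10DM_5+24D^2M_3-32\sigma^3M_1$ |
| $g_3^3$ | 3 | $M_9+18DM_7+108D^2M_5+216D^3M_3+810\sigma^4M_1$ |
| $g_6$ | 4 | $2M_6+6DM_4+9\sigma^2M_2$ |
| $g_7$ | 5 | $5M_7+14DM_5+35\sigma^2M_3-35\sigma^3M_1$ |
| $g_3g_6$ | 5 | $2M_9+18DM_7+36D^2M_5+9\sigma^2(M_5+6DM_3)-168\sigma^3M_3+180\sigma^4M_1$ |

The rows of weights one and three are equivalent to
$$\begin{aligned}M_3&\equiv_3-6DM_1,\\ M_5&\equiv_3(20D^2-\tfrac52\sigma^2)M_1,\\ M_7&\equiv_3(-56D^3+25\sigma^2D-18\sigma^3)M_1,\\ M_9&\equiv_3(144D^4-180\sigma^2D^2+144\sigma^3D-162\sigma^4)M_1.\end{aligned}\tag{10}$$

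**Lemma 3.** *Let $r_0$ be as in Theorem 4. In the marginal case, restrict $f$ to functions of the marginal report. Then $M[P]\equiv_{r_0}0$ if $\deg P\le1$. If $r>r_0$, then $M[P]\equiv_r0$ whenever $\deg P\le3r-2$.*

*Proof.* **Degree two.** The rows of weight two give $M_4\equiv_2-4DM_2$ and $M_6\equiv_212D^2M_2$. The row of weight four then gives $9\sigma^2M_2\equiv_40$.

**Degree one, $p=1$.** Substituting (10) in the two rows of weight five gives
$$(24D+11\sigma)M_1\equiv_50,\qquad(32D^2-96\sigma D-59\sigma^2)M_1\equiv_50.$$
The first relation implies $D^2M_1\equiv_5\frac{385}{576}\sigma^2M_1$. The second then becomes $\frac{115}{18}\sigma^2M_1\equiv_50$.

**Degree one, $p\ge2$.** For vectors $y_1,y_2$ put
$$\sigma_{ij}=y_i^Tv^{-1}y_j,\qquad m_i=M[y_i^Td],\qquad M_{ij}=M[(y_1^Td)^i(y_2^Td)^j].$$
Let $D_{ij}$ be differentiation along $(y_iy_j^T+y_jy_i^T)/2$. Take $g_3\propto(y_1^T\theta)^3$ and $g_4\propto(y_2^T\theta)^4$. With indices contracted by $(\nabla^2\psi)^{-1}$,
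$$\Upsilon=1+\tfrac18\psi_{iijj}-\tfrac18\psi_{ijj}\psi_{ikk}-\tfrac1{12}\psi_{ijk}\psi_{ijk}+\cdots .$$
The coefficient of $g_3g_4$ in (2) therefore gives
$$\begin{aligned}&3M_{34}+18D_{11}M_{14}+12D_{22}M_{32}+72D_{11}D_{22}M_{12}\\&\qquad-36\sigma_{12}^2\sigma_{22}m_1-(36\sigma_{11}\sigma_{12}\sigma_{22}+24\sigma_{12}^3)m_2\equiv_30.\end{aligned}$$

Insert the polarized forms of the first two lines of (10), and use $D_{kk}\sigma_{ij}=-\sigma_{ik}\sigma_{kj}$. The left side becomes the sum of two parts. One is the symmetric 7-linear form associated with $3M_7+280D^3M_1+35\sigma^3M_1$, evaluated at three copies of $y_1$ and four of $y_2$. The other is
$$\begin{aligned}\Phi={}&-48D_{11}D_{22}^2m_1-64D_{12}^3m_2-9\sigma_{22}^2D_{11}m_1-36\sigma_{12}\sigma_{22}D_{11}m_2\\&-6(2\sigma_{12}^2+\sigma_{11}\sigma_{22})D_{22}m_1-12\sigma_{11}\sigma_{12}D_{22}m_2+3\sigma_{11}\sigma_{22}^2m_1+16\sigma_{12}^3m_2 .\end{aligned}$$
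The relation is polynomial in $y_1,y_2$. So we may substitute complex vectors that depend smoothly on $v$, provided they stay outside the derivatives.

Fix a real plane. Let $e_1,e_2$ be a basis of it that is orthonormal for $v^{-1}$, and let $e=(e_1+ie_2)/\sqrt2$. Put $y_1=e+s\bar e$ and $y_2=e+t\bar e$. Then $\sigma_{11}=2s$, $\sigma_{12}=s+t$ and $\sigma_{22}=2t$.

Let $D_+,D_0,D_-$ be the derivatives for the pairs $(e,e),(e,\bar e),(\bar e,\bar e)$. Let $m_+=M[e^Td]$ and $m_-=M[\bar e^Td]$. The coefficients of $(t^3,st^2,s^2t,s^3)$ in the symmetric part are proportional to $(4,18,12,1)$. In $\Phi$ they are as follows.

| Term | Coefficients |
|---|---|
| $D_0^3m_+$ | $-64\,(1,9,3,1)$ |
| $D_+D_-D_0m_+$ and $D_+D_0^2m_-$ (each) | $-192\,(1,3,3,0)$ |
| $D_+^2D_-m_-$ | $-48\,(0,6,0,1)$ |
| $D_0m_+$ | $-24\,(1,15,9,0)$ |
| $D_+m_-$ | $-12\,(6,12,6,1)$ |
| $m_+$ | $8\,(2,9,6,2)$ |

The vectors $(3,0,-1,0)$ and $(3,-2,3,-12)$ are orthogonal to $(4,18,12,1)$. Taking inner products with them gives
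$$D_0m_+-D_+m_-\equiv_30,\qquad8(D_0^2-D_+D_-)(D_0m_+-D_+m_-)-m_+\equiv_30.$$

Now let $y_1,y_2$ be a fixed real basis of the plane. The real and imaginary parts of the first relation say that $D_{i2}m_1-D_{i1}m_2\equiv_30$ for $i=1,2$. These two expressions have constant coefficients. The third-order term in the second relation is a combination of their second derivatives. Hence $m_+\equiv_30$. Since the plane was arbitrary, all moments of degree one are $\equiv_30$.

**Marginal reports.** Formula (2) is equivariant under linear changes of $d$. We may thus assume that $f$ depends only on $d'=(d_1,\dots,d_{p-1})$ and on the matching block of $V^{-1}$. At a given $v$, add a linear function of $d'$ to $d_p$ so that $v$ becomes block diagonal. This change depends smoothly on $v$ and does not affect the marginal report.

Take $g_{j+2}=P(d')d_p^2$, with $P$ homogeneous of degree $j\in\{1,2\}$. Modulo $M[1]$ and its derivatives, the coefficient in (2) is
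$$\tbinom{j+1}2M[Pd_p^2]+2\sum_{l<p}\partial_{v_{lp}}M[d_p\,\partial_lP]+2\,\partial_{v_{pp}}M[P].$$
Under $\phi_v$, the variable $d_p$ given $d'$ has mean $-\sum_{l<p}v_{lp}d_l/v_{pp}$ and variance $1/v_{pp}$. At a block diagonal $v$ the last term is zero. The whole expression therefore equals
$$\Big\{\tbinom{j+1}2-2j\Big\}\frac{M[P]}{v_{pp}}=-\frac{M[P]}{v_{pp}}.$$
So $M[P]\equiv_j0$. Moments involving $d_p$ reduce to these by conditioning on $d'$.

**Higher degrees.** Write a monomial $P$ of degree $k\ge3$ as a product of cubic monomials and one monomial of degree $3$, $4$ or $5$. The corresponding $g^\alpha$ has weight at most $\lceil(k+2)/3\rceil$. By (2), $\mathcal C_\alpha f$ is a positive multiple of $M[P]$ plus terms in moments of lower degree. Induction on $k\le3r-2$ completes the proof. ∎

### A.4. Proof of Theorem 2

Let $f(d,V)=Vd\,\rho_r(d^TVd)$ and $Q\sim\chi_p^2$. Direct calculation gives
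$$EQ\rho_r(Q)=p,\qquad EQ\rho_r(Q)^2=p\nu_r .$$
So, under $\phi_v$, $f$ has mean Jacobian $v$ and covariance $\nu_rv$, and its moments of degree one do not depend on $v$. Its moments of even degree vanish, so $\mathcal C_\alpha f=0$ for even $|\alpha|$.

For $r=3$ we have $EQ^2\rho_3(Q)=0$, so the moments of degree three vanish. A coefficient of weight one in (2) is such a moment plus derivatives of moments of degree one. Hence it is zero.

For $r=5$, the definition of $\rho_5$ gives
$$(M_1,M_3,M_5,M_7,M_9)=(1,\ 0,\ -\tfrac52\sigma^2,\ -18\sigma^3,\ -162\sigma^4).$$
These satisfy (10) with equality, so all coefficients of weights one and three vanish.

In every case, Proposition 1 gives $Ef(d_k,V_k)=O(\varepsilon^r)$, conditionally on the events $\mathcal E$.

Put $\omega=\varepsilon+K^{-1/2}$ and $\bar f=K^{-1}\sum_kf(d_k,V_k)$. By Rosenthal's inequality, $\bar f=O_L(K^{-1/2}+\varepsilon^r)$, and the average Jacobian of $f$ is $\bar V+O_L(\omega)$. Let $e_j$ be $\sqrt n$ times the error after $j$ steps of (3). Then $e_0=O_L(\omega)$ and
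$$e_{j+1}=e_j+\bar V^{-1}K^{-1}\sum_kf(d_k-e_j,V_k).$$
If $e_j=O_L(s)$ with $s=O(\omega)$, Taylor's formula gives $e_{j+1}=\bar V^{-1}\bar f+O_L(\omega s)$. By induction,
$$e_{r-1}=\bar V^{-1}\bar f+O_L(\omega K^{-1/2}+\varepsilon^r).$$

Also $\bar V=I_N/(nK)+O_L(\varepsilon)$ and $\operatorname{var}f(d_k,V_k)=\nu_rH_k(\beta)/n+O(\varepsilon)$. The risk bound, the second moments and, by Lyapunov's theorem, the limit law follow. The estimator is bounded by $n$, so the excluded events contribute $O(n^{-\infty})$. ∎

### A.5. Proof of Theorem 3

The upper bounds follow from Theorem 2. For the lower bounds we use the van Trees inequality (Gill and Levit, 1995). Suppose a smooth model has Fisher information at most $I$ for $h\in[-T,T]$. Under the squared cosine prior, the Bayes squared error for estimating $ch$ is then at least $c^2/(I+10T^{-2})$. Applied to the pooled data with a fixed design, this gives $\liminf\mathcal R_n(L)\ge1$.

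**Lemma 4.** *Let $\pi\in C_c^\infty(\mathcal V)$ be a density with mean $V_\pi$. Let $\delta_0\in\mathbb R^p$ and $\ell=\delta_0^TVd$. Let $G=\sum_{1\le|\alpha|\le r}\mathcal C_\alpha^*\omega_\alpha$, with all $\omega_\alpha$ supported in $\operatorname{supp}\pi$, and put*
$$\mathcal I(G)=\iint\frac{(\pi\phi_V\ell-G)^2}{\pi\phi_V}.$$
*If $K/n^r\to\infty$, then for all large $L$,*
$$\liminf_n\mathcal R_n(L)\ge\frac{(a^T\delta_0)^2}{(a^TV_\pi^{-1}a)\,\mathcal I(G)}.\tag{11}$$
*Suppose instead that $\liminf K/n^r>0$ and that the $\omega_\alpha$ are supported in $\{\pi>0\}$. Then there is $c>0$ such that, for every $T\ge1$, (11) holds with $\mathcal I(G)$ replaced by $\mathcal I(cG/T)+10T^{-2}$.*

*Proof.* First let the $\omega_\alpha$ be supported in the interior of a compact set $\mathcal O\subset\{\pi>0\}$. For $|h|\le T$, take $\delta=hK^{-1/2}\delta_0$, and draw the designs independently using
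$$U_h=u_\pi-hK^{-1/2}\varepsilon^{-r}u^G .$$
For large $n$ this is a density with $U_h\ge u_\pi/2$. In the second case this holds after $G$ is replaced by $cG/T$.

The score for $h$ in the complete data of one sub-dataset, including $\xi$, is $K^{-1/2}$ times
$$\varepsilon\,\delta_0^TS(\beta_0+\varepsilon\delta)-\varepsilon^{-r}u^G/U_h .$$
The score of the report is its conditional expectation given $(d,V)$. By (4), the first term is $\delta_0^TV(d-\delta)1\{|d|\le\log n\}+o_{L^2}(1)$.

For the second term take $R=3r+2$, and let
$$\mathcal A=\{V\in\mathcal O,\ |d|\le\log n,\ \phi_V(d-\delta)\ge\varepsilon^{2r+1}\}.$$
The conditional expectation of $\varepsilon^{-r}u^G/U_h$ is the ratio of the densities of $\varepsilon^{-r}P_\delta[u^G]$ and $P_\delta[U_h]$. By (7) and (9), on $\mathcal A$ it equals
$$\frac{G_\delta}{\pi\,\phi_V(d-\delta)}+o(1).$$
Also by (7), the event that $\mathcal A$ fails while $\xi\in\operatorname{supp}u^G$ has probability $O(\varepsilon^{2r+1}\log^pn)$. Since $u^G/U_h$ is bounded, the complement of $\mathcal A$ contributes $o_{L^2}(1)$.

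Thus the total information in the $K$ reports tends to $\mathcal I(G)$, uniformly in $h$. Except with probability $O(n^{-\infty})$, all designs satisfy (C4) and $I_N/N=V_\pi+o(1)$. Rules may be truncated to the bounded range of $a^T\beta$, so the exceptional event is negligible. The van Trees inequality now gives the second statement. Letting $T\to\infty$ gives (11).

For general supports, replace $\pi$ by $(1-\eta)\pi+\eta\pi_1$, where $\pi_1>0$ on $\operatorname{supp}\pi$, and replace $G$ by $(1-\eta)G$. Convexity of $x^2/y$ bounds the new information by $\mathcal I(G)+O(\eta)$. Let $\eta\to0$. ∎

**Part 1.** Take any $\pi$ and $\delta_0=V_\pi^{-1}a$. Then the right side of (11) equals one at $G=0$. Let $G$ be the adjoint of the row $M_3+6DM_1$, with $y=\delta_0$, applied to a nonzero $\omega\ge0$ supported in $\{\pi>0\}$. Then
$$\iint G\ell=3|\delta_0|^2\int\omega\sigma>0.$$
Hence
$$\mathcal I(cG/T)+10T^{-2}=\mathcal I(0)-\frac{2c}T\iint G\ell+O(T^{-2})<\mathcal I(0)$$
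for large $T$. The second statement of Lemma 4 gives $\liminf\mathcal R_n(L)>1$.

**Part 2.** Let $P_V(d)$ be a cubic form whose coefficients are smooth and compactly supported in $V$. By (2), the associated function of weight one is
$$G=\phi_V(d)\{P_V(d)-\operatorname{div}_V\nabla_d^2P_V(d)\}.$$
This formula and the ratio in (11) are invariant under linear changes of $d$. We may therefore take $a=\delta_0=(1,0,\dots,0)^T$. By Lemma 1(b), we may also ignore the restriction $\operatorname{supp}\pi\subset\mathcal V$.

Put $Q=d^TVd$ and choose $P_V=\pi(V)\,\ell Q/(p+4)$. Use coordinates $(t,z,W_0)$ defined by
$$V=e^t\binom1z\binom1z^T+\begin{pmatrix}0&0\\0&W\end{pmatrix},\qquad W=e^{t/3}W_0,$$
and write $d=(d_1,d_*)$. For $p=1$ only $t$ is present. Then $\ell=e^t(d_1+z^Td_*)$, and
$$\nabla_d^2(\ell Q)=2\{\ell V+Va\,(Vd)^T+Vd\,(Va)^T\}.$$
As a vector field in $V$ at fixed $d$, this matrix equals
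$$6\ell\,\partial_t+2(Wd_*)^T\nabla_z .$$

Let $\pi$ have density proportional to $e^{-t}\chi_1(t)\chi_2(z)\chi_3(W_0)$ in these coordinates. Here the $\chi_i$ are smooth compactly supported densities with finite Fisher information, and $\chi_2$ is even. Since $e^{-t}\ell$ does not depend on $t$, the divergence involves only the derivatives of $\chi_1$ and $\chi_2$:
$$\frac{\pi\phi_V\ell-G}{\pi\phi_V}=\ell\Big(1-\frac Q{p+4}\Big)+\frac{6\ell\,(\log\chi_1)'+2(Wd_*)^T\nabla\log\chi_2}{p+4}.\tag{12}$$

Let $I_0=E_\pi e^t$. Because $\chi_2$ is even, $V_\pi a=I_0a$, so the bound (11) equals $I_0/\mathcal I(G)$. Under $\pi\phi_V$, the first term of (12) has second moment
$$I_0\Big\{1-\frac{2(p+2)}{p+4}+\frac{(p+2)(p+4)}{(p+4)^2}\Big\}=\frac{2I_0}{p+4}.$$

The second moment of $\ell(\log\chi_1)'$ is $I_0$ times the Fisher information of $\chi_1$. Dilating $\chi_1$ makes it an arbitrarily small multiple of $I_0$. With $\chi_1$ fixed, dilating $\chi_2$ does the same for the last term. Thus $I_0/\mathcal I(G)$ comes arbitrarily close to $(p+4)/2$, and Lemma 4 with $r=1$ proves Part 2.

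**Part 3.** Take $a=\delta_0=1$. Write $P(z)=z\rho_5(z^2)=\sum_jP_jz^j$, and let $\mu_j=E\{z^jP(z)\}$ for standard normal $z$. By (10),
$$v^{(j-1)/2}M_j\equiv_3\Theta_j(vD)M_1,\qquad j=1,3,\dots,9,$$
where $\Theta_j$ is a polynomial of degree at most four with $\Theta_j(0)=\mu_j$. Only weights one and three are used here. The polynomial $\Theta=\nu_5^{-1}\sum_jP_j\Theta_j$ satisfies $\Theta(0)=\nu_5^{-1}EP(z)^2=1$.

Let $\chi\ge0$ be a smooth bump function. Take $\pi(v)\propto v^{-2}\chi(T^{-1}\log v)^8$, rescaled to lie in $\mathcal V$, and let $I_0=\int v\pi$. Put
$$F=\nu_5^{-1}\pi\phi_v\,v^{1/2}P(v^{1/2}d).$$
Then, for some $G$ admissible in Lemma 4 with $r=3$,
$$\iint f\,(F+G)=\int v\pi\,\Theta(vD)M_1\,\mathrm dv .$$
Integration by parts in $\log v$ gives $F+G=\pi\phi_v\ell\,\{1+O(T^{-1}\chi^{-4})\}$ as $T\to\infty$.

In $L^2\{1/(\pi\phi_v)\}$, the error term has squared norm $O(I_0T^{-2})$, and $F$ has squared norm $I_0/\nu_5$. So $I_0/\mathcal I(G)\to\nu_5$, and Lemma 4 proves Part 3. ∎

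### A.6. Proof of Theorem 4

For full reports the upper bound follows from Theorem 2. For marginal reports, average the $a^T\hat\beta_k$ and use Proposition 1 with $f=a^Td$.

For the lower bound fix an integer $m$, and put
$$s=(n^{r_0}/K)^{1/(m+2)}\le1,\qquad\delta=c\,s\,\varepsilon^{r_0}a,$$
where $c$ is a small constant. Choose densities $\pi_0,\dots,\pi_m\in C_c^\infty(\mathcal V)$ with $\pi_{l+1}>0$ on $\operatorname{supp}\pi_l$, and set
$$U=\sum_{l=0}^ms^lu_{\pi_l}.$$
Choose $R$ with $K\varepsilon^R\to0$. In the marginal case, all laws below are those of the marginal report.

Expand (7) in $\delta$. Up to $O(\varepsilon^R)$ in total variation, $P_\delta[u_{\pi_l}]-P_0[u_{\pi_l}]$ is a finite sum
$$\sum_{k\ge1,\ j\ge0}(cs)^k\varepsilon^{kr_0+j}G_{lkj}.$$
Each $G_{lkj}$ is $\phi_V(d)$ times a polynomial in $d$ of degree at most $3j+k$, with coefficients supported in $\operatorname{supp}\pi_l$.

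Let $r=kr_0+j$. The degree is at most one if $r=r_0$, and it is always at most $3r-2$. By Lemma 3, $G_{lkj}$ belongs to $\mathcal N_r$, or in the marginal case has the same marginal as an element of $\mathcal N_r$. Applying (9) to each term with $l<m$ gives $U'$ such that
$$P_0[U']=\sum_{l<m}s^l\big(P_\delta[u_{\pi_l}]-P_0[u_{\pi_l}]\big)+O(\varepsilon^R),\qquad|U'|\le Cc\sum_{l<m}s^{l+1}u_{\pi_{l+1}} .$$
For small $c$ we have $U+U'\ge0$. Taking total masses shows that $\int U'=O(\varepsilon^R)$.

Up to $O(\varepsilon^R)$ in total variation, $P_\delta[U]$ and $P_0[U+U']$ share the component $\sum_{l<m}s^lP_\delta[u_{\pi_l}]$. Their remaining components are $s^mP_\delta[u_{\pi_m}]$ and $s^mP_0[u_{\pi_m}]$. The squared Hellinger distance between $P_\delta[u_{\pi_m}]$ and $P_0[u_{\pi_m}]$ is at most $C|\delta|^2$, since this bound holds for the complete data.

Normalize $U$ and $U+U'$ to be densities. The squared Hellinger distance between the two laws of the $K$ reports is then at most
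$$CK(s^m|\delta|^2+\varepsilon^R)\le Cc^2+o(1).$$
For small $c$, their total variation distance is at most $1/2$.

Under both laws the designs satisfy (C4) with probability tending to one. The two values of $a^T\beta$ differ by $\varepsilon a^T\delta$. Le Cam's two-point argument therefore gives
$$\mathcal R_n(L)\ge c'N\varepsilon^2|\delta|^2=c''(K/n^{r_0})^{1-2/(m+2)}.$$
Take $m$ with $2/(m+2)\le\eta$. ∎
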